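# Exact Counting and Heavy Hitter Communities in Few Rounds of Semiquantitative Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiquantitative group test with saturation level $m$ reports the number of infected samples in a pool, capped at $m$. Gabrys et al. reduced the detection of heavily infected communities to counting, spent $O(2^{2d})$ tests on each count of up to $d$ infected individuals, and asked how much better a few rounds of semiquantitative tests can do. The first part of this paper gives a randomized $r$-round scheme for exact counting, and the second part proves it asymptotically optimal. For fixed $m\ge2$ and $r\ge2$, and populations of size at least $d^4$, the optimal number of tests is

$$(1+o(1))\,\frac{d\,\ln^{(r)}d}{\gamma_m},\qquad \gamma_m=\max_{\lambda>0}\ \lambda\ln\frac1{\Pr[\mathrm{Po}(\lambda)\ge m-1]},$$

where $\ln^{(r)}$ is the $r$-fold logarithm. The third part proves the same formula for listing exactly the communities that hold at least a $1/k$ fraction of the infected, for a fixed integer $k\ge2$ and a worst-case partition into at most $2^{\sqrt d}$ communities.

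**Index Terms.** Adaptive group testing, counting, heavy hitters, lower bounds.

## I. Introduction

Pooled tests are often run to learn how many people are infected and where the infection is concentrated. **Group testing (GT)** [2] returns one bit per pool. **Semiquantitative group testing (SQGT)** [3] returns a quantized count, and Gabrys et al. [1] used it to model PCR amplification curves.

Section VI of [1] asks for the *heavy hitter communities*: those among $f$ given communities that hold at least a $1/k$ fraction of the infected. The solution there makes $O(k\log f)$ counting queries and emulates each by $O(2^{2d}\log(1/\epsilon))$ binary tests, where $\epsilon$ is the error probability of a query. Its authors ask whether adaptivity helps, and they pose the problem of finding better SQGT schemes with few rounds. We determine how far such schemes can go.

Suppose that at most $d$ of $n\ge d^4$ individuals are infected, and that $r\ge2$ rounds are allowed. Write $L=\ln^{(r)}d$ and assume that $L$ is large. Schemes are randomized and must succeed with probability $2/3$.

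For **exact counting**, the optimal number of tests $T_C$ satisfies

$$T_C=(1+o(1))\,\frac{dL}{\gamma_m}\qquad\text{if }2\le m=o(L),\tag{1}$$

$$T_C=\Theta\Big(\frac dm+\frac{dL}{m^2}\Big)\qquad\text{if }2\le m\le d.\tag{2}$$

For the three-outcome tests of [1], which report zero, one or many, the constant is $1/\gamma_2=1/\ln^22\approx2.081$. The next two constants are $1/\gamma_3\approx0.750$ and $1/\gamma_4\approx0.394$. The lower bounds allow arbitrary integer amounts of sample in a test, although our schemes use only unit amounts.

For **heavy hitter communities**, (1) and (2) hold as well, provided that $k\ge2$ is a fixed integer, $2\le f\le2^{\sqrt d}$ and $m\le d^{1/3}$. Both problems need $\Omega(d\ln d/m^2)$ tests in one round. Hence adaptivity does help: for fixed $m$, each further round replaces the number of tests per infected individual by roughly its logarithm.

These results are asymptotic in $L$ and concern exact answers, with only an upper bound $d$ known in advance. They do not apply when the threshold $1/k$ has slack.

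Section II describes the model and earlier work. Section III presents the schemes, and Section IV proves the lower bounds. Section V treats communities, and Section VI lists open problems.

## II. Background

### A. The saturation model

Let $\mathcal D\subseteq[n]$ be the infected set, with $|\mathcal D|\le d$. A test is a vector $w\in\mathbb Z_{\ge0}^n$, its *pool* is the support of $w$, and its outcome is

$$\min\Big(m,\ \sum_{i\in\mathcal D}w_i\Big).$$

This is the model of [1, Section V] with threshold width one. A test with outcome $m$ is *saturated*.

An $r$-round scheme chooses the tests of each round from its random coins and the outcomes of earlier rounds. We let $T_C$ be the least $T$ such that some scheme always uses at most $T$ tests and, for every $\mathcal D$, outputs $|\mathcal D|$ with probability at least $2/3$.

Asymptotic notation refers to $L\to\infty$, and $r$ may grow with $d$. All statements assume that $L$ is sufficiently large. Note that $L\le\ln\ln d$ when $r\ge2$.

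### B. Earlier counting schemes

With binary tests, a constant-factor estimate of $|\mathcal D|$ is cheap [7], [8]. Exact counting is possible with $O(d\log d)$ tests [5], [6], by merging individuals into random classes and identifying the infected classes. This already improves on the emulation in [1].

With three outcomes, $O(d)$ tests suffice, as is known from collision resolution [9], [10]. The drawback is the number of rounds. For instance, the repeated random splitting in [11] takes $\Theta(\log d)$ of them. The two-round SQGT scheme of [4] identifies the infected set, and so still costs order $d\log d$ for fixed $m$. We know of no earlier $o(d\log d)$ bound for fixed $m$ and $r$, and of no superlinear lower bound for $m,r\ge2$. Trade-offs of the form $d\log^{(r)}d$ are known for sparse set disjointness [15].

### C. Disguised individuals

An individual is *disguised* if each of its pools is saturated by other people. Estimating the probability of this event by a correlation inequality and averaging is a method of Mézard and Toninelli [13] and Aldridge [12]. It was adapted to saturation in [1, Theorem 1].

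A disguise needs $m$ other infected individuals in each pool. Iterating that argument therefore gives (2), but it leads to $\gamma_{m+1}$ in place of $\gamma_m$. For (1) we must show that infected individuals with only $m-1$ others in each pool are also too costly for the next round. This is done in Section IV-B.

### D. Probabilistic tools

We use standard Chernoff bounds. In particular, a binomial or Poisson variable $Z$ with mean at most $z$ satisfies

$$\Pr[Z\ge K]\le(ez/K)^K.\tag{3}$$

Harris's inequality [16] says that increasing events of independent variables are positively correlated.

We also use a theorem of McDiarmid and Reed [17]. Let $Z\ge0$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $Z-Z_j\le1$ for all $j$ and $\sum_j(Z-Z_j)\le aZ$, then

$$\Pr[Z\le\mathbb EZ-t]\le\exp\Big(-\frac{t^2}{2(a\,\mathbb EZ+t/3)}\Big).$$

By rescaling, if the differences are at most $\eta$ and $a\ge1$, then

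$$\Pr[Z\le\mathbb EZ/2]\le\exp\big(-\mathbb EZ/(10a\eta)\big).\tag{4}$$

Write $q_j(\lambda)=\Pr[\mathrm{Po}(\lambda)\ge j]$. The Poisson distribution is log-concave, so $q_j(\lambda)$ is log-concave in $j$.

**Claim 1.** *We have $\gamma_m=\Theta(m^2)$, and the maximum is attained at some $\lambda=\Theta(m)$. Moreover, $\gamma_2=\ln^22$.*

*Proof.* Put $j=m-1$, $x=\lambda/j$ and $\varphi=\lambda\ln(1/q_j(\lambda))$. At $x=e^{-2}$, (3) gives $\varphi\ge j^2/e^2$. Since $q_j(\lambda)\ge e^{-\lambda}x^j$, we always have $\varphi\le j^2x(x-\ln x)$. For $x\ge2$ we have $1-q_j(\lambda)\le e^{-\lambda/8}$, so $\varphi\le\lambda/(e^{\lambda/8}-1)\le128/x$.

Thus $\varphi/j^2$ is bounded, and it tends to zero uniformly in $j$ as $x\to0$ or $x\to\infty$. This proves the first two assertions. For $m=2$, substitute $z=e^{-\lambda}$ and use that $\ln z\,\ln(1-z)$ is largest at $z=1/2$. ∎

## III. Adaptive Counting Schemes

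A *block* is a set known to contain fewer than $m$ infected individuals, so that one test counts it. Our first round places nearly all infected individuals in a small number of disjoint blocks.

### A. Filters and sieves

A *filter* on a set of individuals is built as follows. Assign each individual to one of $H$ classes. Then, in each of $t$ layers, assign each class to one of $B$ pools. All choices are uniform and independent. This is the near-constant column weight design [14], applied to random classes.

The filter *succeeds* if every class lies in an unsaturated pool. The tester can see from the outcomes whether this has happened.

**Example 2.** We describe the choice of $H$ informally for $m=2$. Suppose that $M$ individuals are infected and $B\approx M/\ln2$. A filter can fail in three ways:

1. A class with one infected member is saturated in every layer. The chance is about $M2^{-t}$.
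2. A healthy class is saturated in every layer. The chance is at most about $H\cdot0.153^t$.
3. A class has two infected members. The chance is at most $M^2/H$.

Taking $H\approx3.26^t$ keeps all three within $2^{-t}$, up to powers of $M$. Log-concavity provides such a choice for every $m$.

In the next two lemmas $u\to\infty$ and $2\le m=o(u)$. Let $\lambda$ attain $\gamma_m$, and put $a_j=\ln(1/q_j(\lambda))$ and $a=a_{m-1}$. Then $\lambda a=\gamma_m$, and both $\lambda$ and $a$ are $\Theta(m)$.

**Lemma 3.** *There are integers $M$ and $t$, with $u^4\le M=o(e^u)$ and $ta=o(u)$, and a filter with $t$ layers and $B=\lceil M/\lambda\rceil+1$, that fails with probability at most $e^{-(1-o(1))ta}$ whenever at most $M$ individuals are infected.*

*Proof.* Since $-M\ln(1-1/B)\le M/(B-1)\le\lambda$, the law $\mathrm{Bin}(M,1/B)$ is stochastically dominated by $\mathrm{Po}(\lambda)$.

If $m>u^{1/4}$, take $M=\lceil u^4\rceil$ and $t=1$, and let each individual form its own class. The failure probability is at most $Bq_m(\lambda)\le Be^{-a}$, and $\ln B=o(a)$.

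If $m\le u^{1/4}$, take

$$M=\lceil u^{4m}\rceil,\qquad t=\lceil\sqrt u\,\rceil,\qquad \nu=a_m-a_{m-1},\qquad H=\lceil e^{\nu t}\rceil.$$

The sequence $a_j$ is convex and $a_0=0$. Hence $\nu\ge a/(m-1)=\Omega(1)$, and

$$a_{m-j}+(j-1)\nu\ge a\qquad(0\le j\le m).\tag{5}$$

Also $\ln M=o(t)$, so $H\ge eM^2$.

Call a class *crowded* if it has at least two infected members. There are $\ell$ or more crowded classes with probability at most $(M^2/H)^\ell\le e^{-\ell}$. So there are at most $u$ of them, except with probability $e^{-u}$.

Condition on such an assignment to classes, and consider a class with $j<m$ infected members. In a given layer its pool is saturated with probability at most

$$u/B+q_{m-j}(\lambda)=(1+o(1))\,e^{-a_{m-j}}.$$

Here $u/B$ accounts for meeting a crowded class. It is negligible because $q_m(\lambda)\ge e^{-O(m)}$. The layers are conditionally independent. A class with at least $m$ infected members is covered by the case $j=m$, where the bound is trivial.

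For $0\le j\le m$, the expected number of classes with at least $j$ infected members is at most $H(M/H)^j\le2M^me^{-(j-1)\nu t}$. By (5), the failure probability is at most

$$e^{-u}+2(m+1)M^m(1+o(1))^t\,e^{-ta}.$$

Since $m\ln M=o(ta)$ and $ta=o(u)$, the lemma follows. ∎

**Lemma 4 (sieve).** *Let $d'\ge e^u$. There is a round of $(1+o(1))d'u/\gamma_m$ tests whose outcomes yield $o(d'u/m^2)$ disjoint blocks. If at most $d'$ individuals are infected, each of them lies outside the blocks with probability at most $e^{-u}u^{-10}$.*

*Proof.* Assign the individuals independently and uniformly to $G=\lceil(1+1/u)d'/M\rceil$ cells. In each cell run $K$ independent filters from Lemma 3. We can take $K=(1+o(1))u/(ta)$ so that, in a cell with at most $M$ infected members, all of them fail with probability at most $e^{-u}u^{-10}/2$. The number of tests is

$$GKtB=(1+o(1))\frac{d'u}{\lambda a}=(1+o(1))\frac{d'u}{\gamma_m}.$$

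In each cell choose one successful filter, if there is one. List its unsaturated pools, and delete from each the members of the earlier ones. This partitions the cell into blocks. There are at most $GtB$ blocks in total, which is $o(d'u/m^2)$ because $K\to\infty$.

An infected individual shares its cell with $M$ or more other infected individuals with probability at most $\exp(-M/(2(u+1)^2))\le e^{-u^2/8}$. Adding the two failure probabilities completes the proof. ∎

For the last round we use the known reduction to identification (cf. [5], [6]).

**Claim 5.** *If at most $d'$ individuals are infected, where $1\le d'\le d$, then one round of $\lceil16d'\ln d\rceil$ tests counts them with probability at least $1-2/d$.*

*Proof.* Assign the individuals to $d^3$ random classes. The infected land in distinct classes, except with probability $1/d$. Put each class into each pool independently with probability $1/(2d')$. A given pool contains a given healthy class and tests zero with probability at least $1/(4d')$. So, except with probability $d^3\cdot d^{-4}$, the infected classes are exactly those that lie in no pool with outcome zero. ∎

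### B. The $r$-round scheme

Put $u_1=L$ and $u_{i+1}=e^{u_i}$, so that $u_r=\ln d$. Put $d_1=d$ and $d_{i+1}=d/(u_{i+1}u_i^9)$.

> **Algorithm 1: Counting in $r\ge2$ rounds**
>
> 1. **First round.** Apply the sieve to the population with $(d',u)=(d_1,u_1)$.
> 2. **Rounds $i=2,\dots,r-1$.** Test each block from the previous round. Apply the sieve with $(d',u)=(d_i,u_i)$ to the individuals not yet in a block, treating the saturation level as $2$.
> 3. **Last round.** Test each block from the previous round. Apply Claim 5 with $d'=d_r$ to the remaining individuals. Output the sum of all counts.

**Theorem 6.** *Let $r\ge2$, and let $n$ be arbitrary. One can find $|\mathcal D|$ with probability $1-o(1)$ in $r$ rounds using*

- *(a) $(1+o(1))dL/\gamma_m$ tests, if $2\le m=o(L)$;*
- *(b) $O(d/m+dL/m^2)$ tests, if $2\le m\le d$.*

*Proof.* (a) For $i<r$ we have $d_i\ge d/\ln^2d\ge e^{u_i}$, so Lemma 4 applies. Suppose that at most $d_i$ infected individuals enter the $i$th sieve. By Markov's inequality, more than $d_{i+1}$ remain with probability at most $1/u_i$. The total failure probability is $O(1/L)$.

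The first sieve and its blocks cost $(1+o(1))dL/\gamma_m$ tests. Everything else costs $O(\sum_{i\ge2}d_iu_i)=O(d/L^9)$, which is $o(dL/m^2)$.

(b) By (a), there is an absolute $\delta>0$ such that (b) holds for $m\le\delta L$. For $m>\delta L$, replace the first sieve by one random partition into $\lceil Cd/m\rceil$ pools, and take the unsaturated pools as blocks. By (3), an infected individual lies in a saturated pool with probability at most $(2e/C)^{m/2}$. Let $C$ be a large constant.

If $m>\ln d$, this probability is at most $d^{-2}$, and the first round suffices. Otherwise it is at most $e^{-L}u_1^{-10}/m$. We then run the later rounds with $d_i/m$ in place of $d_i$, at a cost of $O(d/m)$. ∎

## IV. Lower Bounds

Let $n\ge d^4$. We use a random input, so we may fix the coins of the scheme. Let $T$ bound its number of tests.

Write $\mu(S)=d|S|/n$. A *sample of rate $\alpha\le1$ on $U$* is a random multiset $X$ in which the members of $U$ have independent $\mathrm{Po}(\alpha d/n)$ multiplicities. Unless stated otherwise, $U=[n]$. We write $X(S)$ for the total multiplicity in $S$, and $X+\delta_i$ for $X$ with one more copy of $i$. Rates add under independent sums, and

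$$\mathbb E[X(\{i\})F(X)]=\frac{\alpha d}{n}\,\mathbb E[F(X+\delta_i)]\tag{6}$$

for every nonnegative function $F$.

The input is a sample $N$ of fixed rate below one, and tests count multiplicities. With probability at least $1-d^{-2}$, the input is *legal*, meaning that it is a set of size at most $d$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $d^{-\omega(1)}$.

We follow an observer who knows more than the tester. The observer is in a *$(U,\alpha)$-state* if it knows $U$, all outcomes so far, and all of $N$ except for a hidden part. Given this knowledge, the hidden part must be a sample of rate $\alpha$ on $U$. The *size* of the state is $\alpha\mu(U)$. Our goal is a state of size at least $\sqrt d$ after the last round.

### A. Repeated disguises

**Lemma 7.** *Let $m\le\ln d$, and let $\mathcal P$ be a list of at most $d\ln d$ pools. For every $U$ and $\alpha$ there is a set $V\subseteq U$, determined by $(U,\alpha,\mathcal P)$, with $\alpha\mu(U\setminus V)\le d^{0.95}$ and the following property.*

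*Fix $\mathcal P'\subseteq\mathcal P$ and $W\subseteq V$, and let $X$ be a sample of rate $\alpha$ on $U$. Define*

$$W^*=\{i\in W: X(P)\ge m\text{ for all }P\in\mathcal P'\text{ containing }i\},$$

$$E_j=\frac{\alpha d}{n}\sum_{i\in W}\ \prod_{P\in\mathcal P',\,P\ni i}q_j\big(\alpha\mu(P\cap V)\big).$$

- *(a) If $E_m\ge d^{1/4}$, then w.v.h.p. $\alpha\mu(W^*)\ge E_m/2$.*
- *(b) If $E_{m-1}\ge d^{1/4}$, then w.v.h.p. $X(W^*)\ge E_{m-1}/3$.*
- *(c) For $j\ge1$ and $0<w\le\alpha\mu(W)$, we have $E_j\ge w\exp(-|\mathcal P|\gamma_{j+1}/w)$.*

*Proof.* Call $P$ *small* if $\alpha\mu(P\cap U)\le\ln^3d$. W.v.h.p., every other pool has $X(P)\ge m$. Let $V$ consist of the members of $U$ that lie in at most $\Delta=d^{1/10}$ small pools. Counting incidences gives $\alpha\mu(U\setminus V)\le d\ln^4d/\Delta\le d^{0.95}$.

Let $W^\circ$ be the set of $i\in W$ such that $X(P\cap V)\ge m$ for every small $P\in\mathcal P'$ containing $i$. Then w.v.h.p. $W^\circ\subseteq W^*$. For each pool with $X(P\cap V)\ge m$, there are at most $m$ individuals whose deletion, with all their copies, brings this count below $m$.

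(a) Put $Z=\alpha\mu(W^\circ)$. Harris's inequality gives $\mathbb EZ\ge E_m$. Deleting one individual lowers $Z$ by at most $\Delta\ln^3d$, and these decreases sum to at most $m\Delta Z$. Now apply (4), noting that $m\Delta^2\ln^3d\le d^{1/5}\ln^4d$.

(b) Let $Z$ be the number of distinct members of $X$ in $W^\circ$. By (6) and Harris's inequality, $\mathbb EX(W^\circ)\ge E_{m-1}$. Repeated copies contribute at most $d^2/n\le1$ in expectation, so $\mathbb EZ\ge E_{m-1}-1$. A pool that falls below $m$ after a deletion has at most $m-1$ members left. Hence a deletion lowers $Z$ by at most $m\Delta$. The decreases sum to at most $(1+m\Delta)Z$, and (4) applies again.

(c) Let $\pi_i$ be the product in the definition of $E_j$, and put $\lambda_P=\alpha\mu(P\cap V)$. Then

$$\frac{\alpha d}{n}\sum_{i\in W}\ln\frac1{\pi_i}\le\sum_{P:\lambda_P>0}\lambda_P\ln\frac1{q_j(\lambda_P)}\le|\mathcal P|\gamma_{j+1}.$$

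Jensen's inequality gives the claim for $w=\alpha\mu(W)$, and the claimed bound increases with $w$. ∎

**Lemma 8.**

- *(a) Let $m\le L$, $T\le d\ln d$ and $T\gamma_{m+1}=O(dL)$. Suppose that $j\le r-1$ rounds remain and the state has size at least $d/\sqrt{\ln^{(j)}d}$. Then w.v.h.p. the observer ends in a state of size at least $\sqrt d$.*
- *(b) There is an absolute $c>0$ such that the same conclusion holds if $r\ge1$, $2\le m\le d$, the input has rate $1/2$, and $T\le c(d/m+dL/m^2)$.*

*Proof.* Consider one round, starting from a $(U,\alpha)$-state of size $\sigma\ge d/\ln d$, with $m\le\ln d$. Split the hidden part into independent samples $X$ and $Y$ of rate $\alpha/2$. Apply Lemma 7 to $X$ and all pools of the round, with $W=V$.

Reveal $X$, and reveal $Y$ outside $W^*$. Every test that meets $W^*$ is already saturated, so the observer knows all outcomes. This is a $(W^*,\alpha/2)$-state. Since $(\alpha/2)\mu(V)\ge\sigma/3$, parts (a) and (c) of Lemma 7 show that w.v.h.p. its size is at least

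$$\frac\sigma6\exp\Big(-\frac{3T\gamma_{m+1}}\sigma\Big),\tag{7}$$

provided that this quantity is at least $d^{1/4}$.

(a) For $j=0$ there is nothing to prove, as $\ln^{(0)}d=d$. Otherwise put $u=\ln^{(j)}d$, so that $e^L\le u\le\ln d$. For $\sigma\ge d/\sqrt u$, the quantity (7) is at least

$$\frac d{6\sqrt u}\,e^{-O(\sqrt u\ln u)}\ge de^{-u/2}=\frac d{\sqrt{\ln^{(j-1)}d}}.$$

The claim follows by induction.

(b) If $m<L$ and $c$ is small, then $T\gamma_{m+1}\le dL/20$. With $\sigma=d/2$, (7) is at least $de^{-L/2}$. So (a) applies after the first round.

If $m\ge L$, we may assume $mT\le d/8$. For each test, reveal the unseen members of its pool one at a time, until $m$ new infected individuals appear or the pool is exhausted. This determines the outcome. At most $d/8$ infected individuals are revealed in total. The revealed multiplicities form an initial segment of an i.i.d. sequence, whose first $\lfloor n/2\rfloor$ terms w.v.h.p. include more than $d/8$ nonzero ones. Hence at least $n/2$ individuals stay unseen, and they form a state of size at least $d/4$. ∎

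### B. The leading constant

In this subsection $r\ge2$, $m\le L$ and $T\le dL/\gamma_m$. By Claim 1,

$$mT\le dL^2,\qquad (m+1)^{2T}\,2^T(2d+1)^2\le e^{dL^2}.\tag{8}$$

Lemma 7(b) supplies many infected individuals whose first-round pools are all saturated. The second round could avoid disguises around them by placing them in extremely small pools. We first show that the tester cannot locate them well enough to do so.

Fix a partition $[n]=\mathcal A_1\cup\mathcal A_2$, which is needed only in Section V. The *record* $\rho(X)$ of a multiset $X$ consists of its first-round outcomes and the totals $X(\mathcal A_1)$ and $X(\mathcal A_2)$. The records of two multisets determine the record of their sum.

**Lemma 9.** *Let $X$ be a sample of rate $\alpha\ge1/2$. Let $S(\rho,\zeta)$ be a set that depends on a record $\rho$ and on a random seed $\zeta$ independent of $X$. Suppose that always $\mu(S)\le de^{-L^5/2}$. Call $i$ exposed if*

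$$\Pr[i\in S(\rho(X+\delta_i),\zeta)]\ge e^{-2L}.$$

*Then the set $F$ of exposed individuals has $\mu(F)=O(d/L)$.*

*Proof.* We show that a rare success on $X$ becomes a frequent success on a thinner sample. Put $h=\lceil2L\rceil$ and write $X=X_1+\dots+X_h$ with independent samples of rate $\alpha/h$. Define

$$g_i(\rho)=\Pr[i\in S(\rho(X),\zeta)\mid\rho(X_1)=\rho],\qquad S'(\rho)=\{i:g_i(\rho)\ge e^{-2L}/2\}.$$

Then $\mu(S'(\rho))\le2e^{2L}de^{-L^5/2}\le de^{-L^5/3}$ for every $\rho$.

By (8), the multisets of size at most $2d$ have at most $e^{dL^2}$ records. By (3), the probability that $X_1(S'(\rho))\ge d/L^2$ for one of these records is at most

$$e^{dL^2}\big(eL^2e^{-L^5/3}\big)^{d/L^2}\le e^{-d}.$$

Also, $X_1$ has size above $2d$ with probability $e^{-\Omega(d)}$. Bounding the contribution of these two events by the Cauchy–Schwarz inequality, we get

$$\mathbb E\,X_1\big(S'(\rho(X_1))\big)\le2d/L^2.\tag{9}$$

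Now let $i$ be exposed, and let $A$ be the event $i\in S(\rho(X+\delta_i),\zeta)$. We use a relative entropy argument familiar from parallel repetition [18]. Conditioning on $A$ changes the law of $(X_1,\dots,X_h)$ by relative entropy at most $\ln(1/\Pr[A])\le h$. Relative entropy with respect to a product law is superadditive. By symmetry, the law of $X_1$ changes by relative entropy at most $1$.

Let $B$ be the event $\Pr[A\mid X_1]\ge\Pr[A]/2$. Then $\Pr[B\mid A]\ge1/2$, and data processing gives

$$1\ge\tfrac12\ln\frac1{\Pr[B]}-\ln2.$$

Hence $\Pr[B]\ge1/30$. Since $\Pr[A\mid X_1]=g_i(\rho(X_1+\delta_i))$, the event $B$ implies $i\in S'(\rho(X_1+\delta_i))$.

By (6), the left side of (9) is therefore at least $\alpha\mu(F)/(30h)$. ∎

The next lemma allows conditioning on an event $\mathcal E$. For counting, $\mathcal E$ is the sure event. States always refer to the unconditioned law.

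**Lemma 10.** *Fix $0<\varepsilon<1/10$, and let $T\le(1-4\varepsilon)dL/\gamma_m$. Let $N=X+Y$, with independent samples of rates $1-2\varepsilon$ and $\varepsilon$. Let $\mathcal E$ be an event determined by $N(\mathcal A_1)$ and $N(\mathcal A_2)$, such that*

$$\Pr[\mathcal E]\ge1/d\quad\text{and}\quad\Pr[\mathcal E\mid X]=O(\Pr[\mathcal E])\ \text{ uniformly in }X.\tag{10}$$

*Then, with probability $1-o(1)$ given $\mathcal E$, the observer ends in a state of size at least $\sqrt d$.*

*Proof.* By Lemma 8(a) with $j=r-2$, it suffices to reach size $d\exp(-e^L/2)$ after the second round. By (10), events that hold w.v.h.p. still do so given $\mathcal E$.

*Part 1: The tiny second-round pools.* Let $R$ be the set of individuals whose first-round tests all return $m$ on input $X$. Reveal $X$, and reveal $Y$ outside $R$. This is an $(R,\varepsilon)$-state after the first round, and it determines the list $\mathcal P$ of second-round pools.

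Let $V$ be the set that Lemma 7 assigns to $(R,\varepsilon/2,\mathcal P)$. Let $S$ be the union of $R\setminus V$ and all sets $P\cap V$ with $P\in\mathcal P$ and $\mu(P\cap V)<e^{-L^5}$. Since $L\le\ln\ln d$,

$$\mu(S)\le2d^{0.95}/\varepsilon+Te^{-L^5}\le de^{-L^5/2}.$$

The set $S$ is determined by $\rho(X)$ and $Y$. Given $X$ and $\mathcal E$, the law of $Y$ depends only on the totals in $\rho(X)$. So, given $X$ and $\mathcal E$, the set $S$ has the law of some $\tilde S(\rho(X),\zeta)$ with an independent seed $\zeta$. We take $\tilde S=\emptyset$ when $\Pr[\mathcal E\mid X]=0$.

Apply Lemma 9 to $\tilde S$ and the unconditioned sample $X$. This gives a nonrandom set $F$ with $\mu(F)=o(d)$. By (10) and (6),

$$\mathbb E[X(S\setminus F)\mid\mathcal E]=O\big(\mathbb EX(\tilde S\setminus F)\big)=O(de^{-2L}).\tag{11}$$

*Part 2: Many infected individuals lie in $R\setminus S$.* Apply Lemma 7 to $X$ and the first-round pools. Call the resulting set $V_1$, and take $W=V_1\setminus F$. Then $(1-2\varepsilon)\mu(W)\ge(1-3\varepsilon)d$. Part (c) gives

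$$E_{m-1}\ge(1-3\varepsilon)d\exp\Big(-\frac{1-4\varepsilon}{1-3\varepsilon}L\Big)\ge\frac d2e^{-(1-\varepsilon)L}.$$

Since $W^*\subseteq R\setminus F$, part (b) gives $X(R\setminus F)\ge(d/6)e^{-(1-\varepsilon)L}$ w.v.h.p. Put $s=20e^{(1-\varepsilon)L}$. By (11) and Markov's inequality, with probability $1-o(1)$ given $\mathcal E$,

$$X(R\setminus S)\ge2d/s.\tag{12}$$

*Part 3: Many individuals lie in few open pools.* Call $P\in\mathcal P$ *open* if $X(P)<m$. Let $W'$ be the set of individuals in $R\setminus S$ that lie in at most $L^2s$ open pools. There are at most $mT\le dL^2$ incidences between $X$ and the open pools. Hence (12) implies $X(W')\ge d/s$.

The set $W'$ is determined by the first-round outcomes on $X$, those on $N$, and the list of open pools. By (8), it belongs to a fixed family of at most $e^{dL^2}$ sets. Consider the members of this family with $\mu\le de^{-3L^2s}$. By (3), the probability that one of them contains at least $d/s$ members of $X$ is at most

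$$e^{dL^2}\big(es\,e^{-3L^2s}\big)^{d/s}\le e^{-dL^2}.$$

So we may assume that $\mu(W')\ge de^{-3L^2s}$.

*Part 4: The second round.* Condition on what was revealed in Part 1. This fixes $W'$ and the open pools. Split the hidden part into independent samples $Y_1$ and $Y_2$ of rate $\varepsilon/2$ on $R$. Apply Lemma 7 to $Y_1$, the set $W'\subseteq V$, and the list $\mathcal P'$ of open pools.

An individual $i\in W'$ is not in $S$. So each open pool $P$ containing it has $\mu(P\cap V)\ge e^{-L^5}$, and contributes to $E_m$ a factor of at least

$$q_m\big(\varepsilon e^{-L^5}/2\big)\ge e^{-1}\Big(\frac{\varepsilon e^{-L^5}}{2m}\Big)^m\ge e^{-2L^6}.$$

There are at most $L^2s$ such factors for each $i$. Therefore

$$\frac{E_m}2\ge\frac\varepsilon4\,d\exp(-3L^2s-2L^8s)\ge d\exp(-e^L/2)\ge\sqrt d.$$

Reveal $Y_1$, and reveal $Y_2$ outside $(W')^*$. Every second-round pool that meets $(W')^*$ is saturated by $X$ or by $Y_1$. This is a $((W')^*,\varepsilon/2)$-state, and by Lemma 7(a) it has the required size w.v.h.p. ∎

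**Theorem 11.** *Let $n\ge d^4$.*

- *(a) If $r\ge2$ and $2\le m\le L$, then $T_C\ge(1-o(1))dL/\gamma_m$.*
- *(b) If $r\ge1$ and $2\le m\le d$, then $T_C=\Omega(d/m+dL/m^2)$.*

*Proof.* Suppose that $T$ is at most the bound in Lemma 10 for (a), or in Lemma 8(b) for (b). With probability $1-o(1)$, the observer ends in a state of size at least $\sqrt d$. The observer knows the scheme's answer. Given its knowledge, $N([n])$ is a constant plus a Poisson variable of mean at least $\sqrt d$. So the answer is correct with conditional probability $O(d^{-1/4})$.

The input is legal with probability $1-o(1)$. Hence the scheme succeeds with probability $o(1)$ on some legal input. For (a), let $\varepsilon\to0$. ∎

Theorems 6 and 11 prove (1) and (2).

## V. Community-Aware Testing

Let the population be partitioned into known communities. A community $\mathcal A$ is *heavy* if $|\mathcal D\cap\mathcal A|\ge|\mathcal D|/k$. Define $T_H$ like $T_C$, with the exact list of heavy communities as the required output, and maximize over partitions into at most $f$ communities.

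**Theorem 12.** *Fix an integer $k\ge2$. Let $n\ge d^4$, $2\le f\le2^{\sqrt d}$ and $2\le m\le d^{1/3}$. For $r\ge2$,*

$$T_H=\Theta_k\Big(\frac dm+\frac{dL}{m^2}\Big),$$

*and $T_H=(1+o(1))dL/\gamma_m$ if $m=o(L)$. For $r=1$, we have $T_H=\Omega(d/m+d\ln d/m^2)$.*

*Proof.*

*Part 1: Upper bounds.* We add tests to the first round that produce at most $\ell$ candidate communities, for a constant $\ell=\ell(k)$.

Take nested random subsets of the population, where the $j$th contains each individual independently with probability $2^{-j}$, for $0\le j\le\lceil\log_2d\rceil$. On each subset run an $\ell$-disjunct design whose items are the communities. Such a design has $O(\ell^2\log f)$ tests [19]. Its list of items in no negative test contains all positive items, and it contains no others when there are at most $\ell$ positive items. The candidates are the list at the least level $j$ whose list has at most $\ell$ entries.

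Suppose that $\mathcal D\ne\emptyset$, and let $j^*$ be the least level with $2^{-j^*}|\mathcal D|\le\ell/2$. At this level more than $\ell$ infected individuals are sampled with probability at most $e^{-\ell/6}$. A given heavy community has no sampled infected member with probability at most $e^{-\ell/(4k)}$, and there are at most $k$ heavy communities. If none of these failures occurs, the chosen level is at most $j^*$, and by nesting every heavy community is a candidate. For large $\ell$ this has probability at least $3/4$.

In parallel, run the first round of the scheme of Theorem 6. Then divide the population into at most $\ell+1$ parts: the candidates, and everyone else. Intersect the blocks with each part, and run the later rounds separately on each part. With probability $1-o(1)$ this gives $|\mathcal D|$ and the count of every candidate. It also detects the case $\mathcal D=\emptyset$.

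Only the costs after the first round are multiplied by $\ell+1$. The candidates cost $O_k(\sqrt d\log d)=o(d/m)$ tests. Both upper bounds follow.

*Part 2: Lower bounds.* Use two communities with $|\mathcal A_1|=\lfloor n/k\rfloor$, and the inputs of Lemma 8(b) or Lemma 10. Put

$$Q=N(\mathcal A_2)-(k-1)N(\mathcal A_1).$$

Then $\mathcal A_1$ is heavy exactly when $Q\le0$. Define

$$\mathcal E_-=\{-(k-1)<Q\le0\},\qquad\mathcal E_+=\{0<Q\le k-1\},\qquad\mathcal E=\mathcal E_-\cup\mathcal E_+.$$

There are $\Theta(\sqrt d)$ pairs of totals with $Q=0$ within $O(\sqrt d)$ of their means. By Stirling's formula, each has probability $\Theta(1/d)$. Hence $\Pr[\mathcal E]=\Omega(d^{-1/2})$.

In the setting of Lemma 10, the variable $Y(\mathcal A_2)$ takes each value with probability $O(d^{-1/2})$. So $\Pr[\mathcal E\mid X]=O(d^{-1/2})$, and (10) holds. In either setting, with probability $1-o(1)$ given $\mathcal E$, the final state has size at least $\sqrt d$.

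Condition on the observer's knowledge $\mathcal K$ in such a state. The hidden counts in the two communities are independent Poisson variables, and one of them has mean $z\ge\sqrt d/2$. We can raise $Q$ by $k-1$ either by adding $k-1$ to the hidden count in $\mathcal A_2$, or by subtracting $1$ from that in $\mathcal A_1$. Either shift carries $\mathcal E_-$ to $\mathcal E_+$.

Within distance $z^{2/3}$ of the mean, a bounded shift changes a Poisson probability by a factor $1+o(1)$. The remaining values have total probability $d^{-\omega(1)}$. Therefore

$$\Pr[\mathcal E_-\mid\mathcal K]=(1+o(1))\Pr[\mathcal E_+\mid\mathcal K]\pm d^{-\omega(1)}.$$

The scheme's answer is determined by $\mathcal K$, and it is wrong on one of these two events. Averaging over $\mathcal K$, the error probability given $\mathcal E$ is at least $1/2-o(1)$. Illegal inputs have probability at most $d^{-2}=o(\Pr[\mathcal E])$. So the error exceeds $1/3$ on some legal input. ∎

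## VI. Conclusions

For all fixed $m,r\ge2$ and populations of size at least $d^4$, we found the leading constant for exact counting in the saturation model. The same constant governs exact heavy hitter detection for fixed $k$, under the conditions of Theorem 12. Several problems remain open.

- *The constant for one round.* For fixed $m$, Claim 5 and Theorem 11 give $T_C=\Theta(d\ln d)$. Lemma 10 needs a second round, so the leading constant may be different.
- *Many heavy communities.* Theorem 12 does not determine the dependence on a growing $k$.
- *Birth-death errors.* Tripling every sample, as in [1], turns tests with $\pm1$ errors into error-free tests with saturation level $\lfloor m/3\rfloor$. So (2) persists for $m\ge6$, but the optimal constant is unknown.
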